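# The Cost of Advertising Carryover: Minimax Regret for Joint Pricing, Advertising, and Inventory Learning

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A seller chooses prices, advertising expenses, and stock levels for $T$ periods. Advertising builds an unobserved goodwill stock that lasts about $H$ periods. The demand and advertising response functions are unknown and monotone, with no parametric form or smoothness. We ask how much profit must be lost to learning.

**Methodology/results:** Up to logarithmic factors, the minimax regret is

$$T^{2/3}+\min\{H,\;H^{1/4}T^{5/8}\}.$$

One policy attains this rate without knowing $H$. For an explicit set of model constants, no policy does better, for any $H$ up to a constant fraction of $T$. When $H<T^{1/3}$, the upper bound requires a concave advertising response or the option to split a period among spending rates. The worst case over all $H\le T$ is $T^{7/8}$, with no such requirement. If the holding cost is removed from the same problem, the worst case falls to $T^{4/5}$.

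**Managerial implications:** Carryover does not affect the order of regret until it reaches $T^{2/3}$ periods. Beyond that point, holding costs can force the seller to build or abandon a market before she can know which is right. Beyond $T^{5/6}$, it is rate-optimal to experiment once and then commit.

*Key words:* advertising; goodwill; dynamic pricing; inventory; nonparametric learning; minimax regret

## 1. Introduction

### 1.1. Background and Overview

Gurkan, Keskin, and Parker (2026) study a firm that learns about its customers while coordinating pricing, advertising, and inventory. Advertising acts through a goodwill stock, as in Nerlove and Arrow (1962), and a fraction $\beta$ of that stock survives each period. When both response functions come from known finite lists, they obtain regret of order $\log T$.

A new firm rarely has such lists, and it rarely knows $\beta$. The dependence on the *carryover length* $H=1/(1-\beta)$ is also unresolved. Under their sufficient conditions (D.5) and (D.7), the constant in their bound (C.7) grows at least as fast as $H^4$. This leaves two questions. How costly is learning when advertising acts slowly? Does the interaction between marketing and operations make learning intrinsically harder?

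### 1.2. Main Contributions

Theorems 1 and 2 answer the first question with matching upper and lower bounds. There are three regimes.

| Carryover length | Minimax regret | Source of the loss |
|---|---|---|
| $H\le T^{2/3}$ | $T^{2/3}$ | Searching over prices and expenses |
| $T^{2/3}\le H\le T^{5/6}$ | $H$ | Moving goodwill the wrong way once |
| $T^{5/6}\le H\le c_0T$ | $H^{1/4}T^{5/8}$ | Learning which way to move it |

The last rate arises as follows. Measuring the response to one expense within $\varepsilon$ takes about $(H/\varepsilon)^{2/3}$ periods, and there are $1/\varepsilon$ expenses to measure. Holding costs create economies of scale, so the seller may have to choose between high and low goodwill. Delaying this choice costs a constant amount per period, and choosing wrongly costs $\varepsilon T$. Balancing the two losses gives $H^{1/4}T^{5/8}$.

Theorem 3 answers the second question. On the class of instances used for our lower bound, setting the holding cost to zero reduces the rate to $T^{2/3}+(HT)^{2/5}$. A known operational cost thus makes the marketing problem polynomially harder to learn.

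### 1.3. Related Literature

The rate $T^{2/3}$ for nonparametric pricing is due to Kleinberg and Leighton (2003). Chen et al. (2024) and Zhang et al. (2026) derive optimal rates with inventory and censored demand. Agrawal et al. (2023) and Huh et al. (2024) combine pricing with advertising. These models have no advertising carryover.

The closest models with carryover are bandits with a hidden state. Mussi et al. (2023) study linear dynamics and linear rewards. In their normalization, the upper bound scales as $H^{3/2}\sqrt T$. Khosravi et al. (2023) study finitely many arms and a known $H$, and their general bound scales as $H^{1/3}T^{2/3}$. Neither paper determines the optimal dependence on $H$. Commitment is imposed by a deadline in Jiang et al. (2026) and by a safety constraint in Saligrama (2026). Here it arises from profit maximization at an indifference point of the kind studied by Skiba (1978).

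We use several known tools: simulation arguments (Kearns and Singh 2002), successive elimination (Even-Dar et al. 2006), adaptive refinement (Kleinberg et al. 2008), volumetric spanners (Hazan and Karnin 2016, Bhaskara et al. 2023), and most rapid approach paths (Spence and Starrett 1975). Our ordering of experiments addresses a movement cost related to that of Koren et al. (2017).

## 2. Problem Formulation

We use the model of Gurkan et al. (2026), with the minimum expense normalized to zero. In period $t$, the seller chooses an expense $a_t\in[0,a_{\max}]$, a price $p_t\in[p_{\min},p_{\max}]$, and an order-up-to level $Q_t\in\{y_{t-1},\dots,\bar N\}$, where $y_0=0$. Goodwill follows

$$g_t=\min\{g_{\max},\ \beta g_{t-1}+(1-\beta)u_t\},\qquad u_t=f(a_t).\tag{1}$$

Their advertising response is $\lambda=(1-\beta)f$. Thus $f(a)$ is the goodwill that expense $a$ would sustain without the cap.

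Next, $N_t\sim\mathrm{Bin}(\bar N,g_t)$ customers arrive. Each independently wants one unit with probability $\rho(p_t)$. If $D_t$ customers want a unit, the leftover stock is $y_t=(Q_t-D_t)^+$. The seller observes $N_t$ and the purchase decisions made while stock remains. Her expected profit in the period is $r(\rho(p_t)g_t,p_t,Q_t)-a_t$, where

$$r(\omega,p,Q)=p\,\mathbb E\min\{\mathrm{Bin}(\bar N,\omega),Q\}-hQ.$$

This function is nondecreasing and Lipschitz in $\omega$ and $p$.

The known *primitives* are $\bar N$, $h\ge0$, the action ranges, $0<g_{\min}<g_{\max}<1$, $F\ge g_{\max}$, and $\underline\rho>0$. An *instance* consists of:

- $\beta\in[0,1)$ with $H\le T$, and $g_0\in[g_{\min},g_{\max}]$;
- a nondecreasing $f$ with $f(0)=g_{\min}$ and $g_{\max}\le f(a_{\max})\le F$;
- a nonincreasing $\rho$ with values in $[0,1]$ and $\rho(p_{\min})\ge\underline\rho$.

We write $z_t=g_t-g_{\min}$ and $\bar z=g_{\max}-g_{\min}$. We often use the bounds $|g_t-g_{t-1}|\le F/H$ and $1-\beta^n\ge n/(n+H)$.

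A *mixture* $x$ is a finitely supported distribution on expenses. Its cost is $A(x)=\sum_a x(a)a$, and its response is $u(x)=\sum_a x(a)f(a)$. We call the protocol above *single-rate*. In the *split-rate* protocol, which permits the rapid alternation of Sasieni (1971), the seller may use a mixture $x_t$ of up to three expenses within a period. Then $a_t=A(x_t)$ and $u_t=u(x_t)$. Results apply to both protocols unless stated otherwise.

Let $V^*$ be the optimal expected profit of a seller who knows the instance. The regret $\mathsf R(\boldsymbol\Pi)$ is $V^*$ minus the expected profit of policy $\boldsymbol\Pi$. The minimax regret is $\mathsf R^*(T,H)=\inf_{\boldsymbol\Pi}\sup\mathsf R(\boldsymbol\Pi)$, where the supremum is over instances with carryover length $H$.

**Conventions.** The positive constants $c$ and $C$ depend only on the primitives and may change between lines. The symbol $\lesssim$ also hides a fixed power of $\log T$. We take $T$ sufficiently large, and every policy stops when the horizon ends. Estimates are truncated to the known ranges of the quantities they estimate.

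Let $\eta_n=C\sqrt{(\log T)/n}$. Our high-probability statements follow from Hoeffding's inequality and a union bound over polynomially many events. Their total failure probability can be made at most $1/T$, which adds at most $C$ to regret. We work on the event that they all hold.

## 3. The Perfect Information Setting

Define the steady-state profit and its supremum by

$$J(x,p,Q)=r\big(\rho(p)\min\{u(x),g_{\max}\},p,Q\big)-A(x),\qquad J^*=\sup J(x,p,Q).$$

**Proposition 1.** *We have $V^*\le TJ^*+a_{\max}H$. Mixtures of two expenses suffice in the definition of $J^*$. If $f$ is concave, single expenses suffice.*

The term $a_{\max}H$ is too large in our third regime, where we need the full dynamic program. Let $V_t(g,y)$ be the optimal profit from period $t$ onward when $(g_{t-1},y_{t-1})=(g,y)$.

**Proposition 2.**

*(i) $|V_t(g,y)-V_t(g',y')|\le C(1+H|g-g'|)$.*

*(ii) $V_t(g,0)\le V_1(g,0)+C$.*

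*(iii) Fix uniform expense and price grids with $\lceil1/\varepsilon\rceil$ cells. Suppose that the first $\tau$ periods yield estimates of $f$ and $\rho$ on these grids, and of $g_\tau$, with errors at most $C\varepsilon$. Suppose that they also yield $H'\ge1$ with $|H/H'-1|\le\varepsilon$. Following the optimal policy of the estimated grid model thereafter gives regret at most $C(1+\tau+\varepsilon T)$.*

## 4. Learning from Customer Arrivals

### 4.1. What Short Experiments Reveal

The seller can measure a response long before goodwill settles.

**Lemma 1.** *Suppose that expense $a$ is held for $2n$ periods in which the cap does not bind. Let $G_1$ and $G_2$ be the average goodwill in the two halves. Then*

$$f(a)=G_1+\frac{G_2-G_1}{1-\beta^n}.\tag{2}$$

*Replacing $G_1$ and $G_2$ by averages of $N_t/\bar N$ gives error at most $C\eta_n(1+H/n)$ with high probability. If $\beta$ is also replaced by $1-1/H'$, where $|H/H'-1|\le\varepsilon\le1/2$, the error is at most $C\eta_n(1+H/n)+C\varepsilon$.*

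She can also measure the carryover length in far fewer than $H$ periods when $H$ is large.

**Lemma 2.** *The following hold with high probability.*

*(i) In $\lesssim T^{2/3}+H^{4/5}$ periods, the seller can find $\hat H\ge\max\{H,cT^{2/3}\}$ such that either $\hat H\le CT^{2/3}$ or $\hat H\le\min\{2H,T\}$.*

*(ii) If $\varepsilon\le1/2$ and $CH^{4/5}\varepsilon^{-2/5}(\log T)^{1/5}\le n\le H/4$, an experiment of $3n$ periods yields $H'$ with $|H/H'-1|\le\varepsilon$.*

### 4.2. What No Experiment Can Reveal

Our lower bounds use the primitives

$$\bar N=2,\quad[p_{\min},p_{\max}]=[1,8],\quad a_{\max}=0.48,\quad g_{\min}=0.1,\quad g_{\max}=F=0.58,\quad\underline\rho=\tfrac12.\tag{3}$$

Because $F=g_{\max}$, the cap never binds.

Divide $[0.1,0.3]$ into $K\le T$ equal cells. Let $\psi_i$ be the tent function on cell $i$, with height one at the midpoint. Set

$$f_\theta(a)=0.1+a+\sum_{i=1}^K\theta_i\psi_i(a),\qquad b=\frac1{20K},\qquad\sigma_0=\frac{b}{1000\sqrt{6\log T}}.$$

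Draw $\xi\sim\mathcal N(0,\sigma_0^2I_K)$ conditioned on $\|\xi\|_\infty\le b/1000$. Under *prior 0*, $\theta=\xi$. Under *prior $i$*, $\theta$ equals $\xi$ with $b$ added to coordinate $i$. Every resulting $f_\theta$ has slopes in $(0,2)$ and is admissible.

The perturbation $\xi$ is essential. Without it, the seller could try each cell briefly and look for one lasting shift in goodwill. With it, the other cells mask that shift.

**Lemma 3.** *Fix $\beta$, $g_0$, $\rho$, and any policy. Let $\mathbb P_i$ be the law of the first $\tau\le T$ periods of history under prior $i$. If $\tau\le cK^{5/3}H^{2/3}/\log T$, then*

$$\frac1K\sum_{i=1}^K\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\frac14.$$

Thus, up to logarithms, no adaptive design is faster than applying Lemma 1 to one cell at a time.

## 5. A Rate-Optimal Learning Policy

### 5.1. Sweeps

For moderate $H$, the policy eliminates steady states on successively finer grids. It runs its tests in increasing order of goodwill, so that each phase pays only once for moving goodwill across its range.

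**Plans.** Let $\delta_\ell=2^{-\ell}$. A *level-$\ell$ plan* is a tuple $\pi=(a,a',w,p,Q)$. The expenses and the price lie on uniform grids with $2^\ell$ cells, and $w\in\{0,1/T,\dots,1\}$. Its mixture puts mass $w$ on $a$ and $1-w$ on $a'$.

Let $a^-$ be the level-$(\ell+1)$ grid point just below $a$, and let $p^+$ be the one just above $p$. Set $0^-=0$ and $p_{\max}^+=p_{\max}$. The *children* of $\pi$ are obtained by making any subset of the replacements $a\to a^-$, $a'\to a'^-$, and $p\to p^+$.

Phase $\ell$ starts with a set $\mathcal S_\ell$ of surviving plans and an upper estimate $\bar u(\pi)$ of each plan's response. Initially, $\mathcal S_0$ contains all level-0 plans and $\bar u=F$.

**Running a plan.** The cap would censor measurements, so the policy stays just below it. Define

$$\tilde g=g_{\max}-13FT^{-1/3},\qquad\nu(\pi)=\min\{\bar u(\pi),\tilde g\},\qquad\alpha(\pi)=\frac{\nu(\pi)-g_{\min}}{\bar u(\pi)-g_{\min}},$$

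with $\alpha=1$ when $\bar u\le\tilde g$. The *diluted* mixture multiplies all masses by $\alpha$ and puts the remaining mass on expense zero.

Under the split-rate protocol, the seller uses the diluted mixture $x$ in every period. Under the single-rate protocol, in the $s$th period of the run she chooses the expense that maximizes $s\,x(a)$ minus its number of earlier uses in the run. If her stock exceeds $Q$, she charges $p_{\min}$ and orders nothing. Otherwise she uses $(p,Q)$.

**Tests.** A test is a run with $B=\lceil2\hat H\log T\rceil$ waiting periods followed by $m_\ell=\lceil C\delta_\ell^{-2}\log T\rceil$ measuring periods. Phase $\ell$ has three kinds of tests.

- (a) Let $d$ be the dimension of the span of the survivors' mixtures, viewed as vectors. Test $2d$ survivors, with repetition allowed, whose mixtures maximize $\det\sum_i x_ix_i^\top$ on that span.
- (b) For each expense $a$ used by a survivor, choose a survivor with the largest mass on $a$. Test it as it is, and again with that mass moved to $a^-$.
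- (c) For each price $p$ used by a survivor with $Q\ge1$, choose one such survivor. Test it at $p$ and at $p^+$.

A modified test keeps the values $\alpha$ and $\nu$ of its survivor. All tests are run in increasing order of $\nu$.

The seller then estimates $u$ and $J$ for every child of a survivor, using the estimators in Step 1 of Appendix C. The set $\mathcal S_{\ell+1}$ consists of the children whose estimated $J$ is within $C\delta_{\ell+1}$ of the best. Their values $\bar u$ are their estimated responses plus $\delta_{\ell+1}$.

### 5.2. The Policy and Its Regret

> **Carryover-adaptive policy $\boldsymbol\Pi^{\mathsf{CA}}$**
>
> **Initialization.** Compute $\hat H$ as in Lemma 2(i).
>
> **Sweeping, if $\hat H\le T^{5/6}$.** Run phases $0,\dots,L-1$, where $L=\lceil\frac13\log_2T\rceil$. Then run any plan in $\mathcal S_L$ until the horizon ends.
>
> **Experimentation and commitment, if $\hat H>T^{5/6}$.** Set $\varepsilon=\hat H^{1/4}T^{-3/8}$ and use grids with $\lceil1/\varepsilon\rceil$ cells.
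>
> 1. Compute $H'$ by Lemma 2(ii), with $n_1=\lceil C\hat H^{4/5}\varepsilon^{-2/5}(\log T)^{1/5}\rceil$.
> 2. Let $n_2=\lceil(\hat H/\varepsilon)^{2/3}(\log T)^{1/3}\rceil$. For each grid expense $a$, spend nothing for $\lceil4F/\bar z\rceil n_2$ periods. Then spend $a$ for $2n_2$ periods and apply (2) with $H'$.
> 3. Charge each grid price for $n_3=\lceil C\varepsilon^{-2}\log T\rceil$ periods with $a=0$ and $Q=\bar N$. Estimate $\rho$ from each period's first customer. Estimate current goodwill from the arrivals in the last block.
> 4. Follow the optimal policy of the estimated grid model.

**Theorem 1.** *Suppose that the protocol is split-rate, or that it is single-rate and $H\ge T^{1/3}$. For all primitives and all instances,*

$$\mathsf R(\boldsymbol\Pi^{\mathsf{CA}})\lesssim T^{2/3}+\min\{H,H^{1/4}T^{5/8}\}.\tag{4}$$

The policy uses only $T$ and the primitives. The next result shows that knowing $\beta$ would not improve its rate.

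**Theorem 2.** *Take the primitives (3) with $h=0.35$. There is $c_0>0$ such that, for $1\le H\le c_0T$,*

$$\mathsf R^*(T,H)\ge c\left(T^{2/3}+\frac{\min\{H,H^{1/4}T^{5/8}\}}{\log T}\right).$$

*For $H\ge T^{2/3}$, the second term remains a lower bound when $g_0$ and $\rho$ are also known.*

**Remark 1.** In the hard instances, holding no stock is optimal at low goodwill. We therefore do not impose the small-holding-cost condition in Lemma 4 of Gurkan et al. (2026). Theorem 1 holds with or without it.

## 6. Extensions

### 6.1. The Role of Inventory

**Theorem 3.** *If $h=0$ and $F=g_{\max}$, then for all $H\le T$,*

$$\mathsf R^*(T,H)\lesssim T^{2/3}+(HT)^{2/5}.$$

*Under (3), this rate is optimal up to logarithmic factors for $H\le T/(2\log T)$.*

Under (3), Theorems 2 and 3 concern the same instances and the same observations. Only $h$ differs. For $H=T^\gamma$ with $2/3<\gamma<1$, the holding cost strictly raises the regret exponent.

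### 6.2. Short Carryover under the Single-Rate Protocol

**Proposition 3.** *Consider the single-rate protocol.*

*(i) If $f$ is concave, a variant of $\boldsymbol\Pi^{\mathsf{CA}}$ satisfies (4) for all $H\le T$ without knowing $\beta$. Under (3), with $h\in\{0,0.35\}$, regret $cT^{2/3}$ is unavoidable for concave $f$.*

*(ii) For general $f$ and $H\le T^{1/3}$, we have $\mathsf R^*(T,H)\lesssim T^{3/4}$.*

Theorems 1 and 2 and Proposition 3(ii) together give the following.

**Corollary 1.** *Under either protocol, $\sup_{H\le T}\mathsf R^*(T,H)\lesssim T^{7/8}$. Under (3) with $h=0.35$, this supremum is at least $cT^{7/8}/\log T$.*

## 7. Concluding Remarks

Slow advertising makes responses hard to measure, and holding costs make it costly to wait for the measurements. Together they raise the worst-case regret exponent from $2/3$ to $7/8$.

One case is not settled. Under the single-rate protocol with a nonconcave response and $H<T^{1/3}$, our bounds are $T^{2/3}$ and $T^{3/4}$. In that range, our control of the fluctuations caused by alternating expenses is too weak for the sweep argument.

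## Appendix A: Proofs of the Results in Section 3

**Proof of Proposition 1.** Among mixtures on a given finite support whose response is at least $u(x)$, the cheapest solves a linear program with two constraints. It can therefore be taken to use two expenses. If $f$ is concave, Jensen's inequality shows that the single expense $A(x)$ is at least as good as $x$.

For $g\le f(a_{\max})$, let $A^*(g)=\inf\{A(x):u(x)\ge g\}$. This function is convex and nondecreasing, with values in $[0,a_{\max}]$. By (1), on every sample path,

$$A^*(g_t)\le\beta A^*(g_{t-1})+(1-\beta)a_t.$$

Summing gives $\sum_tA^*(g_t)\le\sum_ta_t+a_{\max}H$. The definition of $J^*$ gives $r(\rho(p_t)g_t,p_t,Q_t)-A^*(g_t)\le J^*$. These two inequalities prove the bound. Q.E.D.

**Proof of Proposition 2.** If an optimum is not attained, we use nearly optimal policies and pass to the limit.

**Step 1: Dependence on stock.** A seller with stock $y$ can imitate a policy designed for stock $y'$. She runs that policy on simulated demand and copies its advertising. Meanwhile, she charges $p_{\min}$ and orders nothing until her own stock is zero. This takes at most $\bar N/(g_{\min}\underline\rho)$ periods in expectation. From then on, she copies all its decisions and feeds it the real sales. Hence

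$$|V_t(g,y)-V_t(g,y')|\le C.\tag{A.1}$$

The argument does not use monotonicity, so it also applies to grid models and estimated models.

For part (ii), run the policy for the shorter horizon first. Then stop advertising and clear the stock.

**Step 2: Comparing models.** Consider two models with the same actions and initial stock. Suppose that, under any common action sequence, their probabilities $\rho(p_s)g_s$ differ by at most $e_s$.

Run the first model's optimal policy in the second model, using the first model's computed goodwill and the actual stock. The demand laws in period $s$ differ by at most $\bar Ne_s$ in total variation. By (A.1), the function

$$D\mapsto p\min\{D,Q\}+V_{s+1}(g_s,(Q-D)^+)$$

of the first model has oscillation at most $C$. Telescoping its Bellman equation shows that the policy earns at least the first model's value minus $C\sum_se_s$. By symmetry, the two optimal values differ by at most $C\sum_se_s$.

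For models that differ only in their starting goodwill, $e_s\le\beta^{s-t}|g-g'|$. With (A.1), this proves part (i).

**Step 3: Discretization.** Let $V^\varepsilon$ be the value function of the true model restricted to the grids. We claim that

$$V_t^\varepsilon(g',y')\ge V_t(g,y)-C\varepsilon(T-t+1)\qquad\text{if }g'\ge g\text{ and }y'\le y.$$

This extends the monotonicity argument in Proposition 1 of Gurkan et al. (2026). Given an action at $(g,y)$, round its expenses up, round its price down, and keep $Q$. The new action is feasible at $(g',y')$. Next goodwill is no lower, and demand can be coupled to be no lower. Thus the period's profit falls by at most $C\varepsilon$, and leftover stock does not rise. Backward induction proves the claim.

**Step 4: Proof of part (iii).** Any two goodwill levels reachable at time $\tau$ differ by at most $2F\tau/H$. Part (i) therefore gives $V^*\le V_{\tau+1}(g_\tau,y_\tau)+C(1+\tau)$.

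Under common grid actions, estimated and true goodwill satisfy

$$|\hat g_s-g_s|\le\beta|\hat g_{s-1}-g_{s-1}|+C\varepsilon/H.$$

They stay within $C\varepsilon$ of each other. By Step 2, the estimated policy earns at least $V^\varepsilon_{\tau+1}(g_\tau,y_\tau)-C\varepsilon T$. Step 3 completes the proof. Q.E.D.

## Appendix B: Proofs of the Results in Section 4

In the experiments of Lemmas 1 and 2, expenses are fixed in advance. Arrivals are therefore independent given the history at the start of the experiment.

**Proof of Lemma 1.** Iterating (1) gives $G_2-f(a)=\beta^n(G_1-f(a))$, which is (2). Each average is estimated within $\eta_n$, and $1/(1-\beta^n)\le1+H/n$.

The map $s\mapsto1-(1-s)^n$ is increasing and concave on $[0,1]$, and it vanishes at zero. Replacing $1/H$ by $1/H'$ therefore multiplies its value by a factor in $[1-\varepsilon,1+\varepsilon]$. The true fraction in (2) has absolute value at most $F$, so the last claim follows. Q.E.D.

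**Proof of Lemma 2.** An experiment of size $n$ spends $a_{\max}$ for $n$ periods and then nothing for $2n$ periods. Let $Z_0,Z_1,Z_2$ be the averages of $z_t$ over its three windows of length $n$. Arrivals give estimates $\hat Z_j$ within $\eta_n$.

After $s\le n$ periods, $z\ge\bar z(1-\beta^s)$. Also, $Z_2=\beta^nZ_1$. Hence $H$ belongs to

$$\mathcal H_n=\{H'\in[1,T]:|\hat Z_2-(1-1/H')^n\hat Z_1|\le2\eta_n\}.$$

**Step 1: Proof of part (ii).** For $n\le H/4$, we have $Z_1\ge\beta^n\bar z(1-\beta^n)\ge cn/H$. Every $H'\in\mathcal H_n$ thus satisfies

$$|(1-1/H')^n-\beta^n|\le4\eta_n/Z_1\le C\eta_nH/n.$$

The map $s\mapsto(1-s)^n$ is decreasing, with slope at most $-n/2$ on $[0,2/H]$. If $|H/H'-1|>\varepsilon$, the left side is therefore at least $n\varepsilon/(2H)$. This contradicts the assumed lower bound on $n$. Any element of $\mathcal H_n$ is a valid estimate.

**Step 2: Proof of part (i).** First use size $n_0=\lceil T^{2/3}\rceil$. If $\hat Z_0-\hat Z_2\ge\bar z/2$, then $\bar z/4\le Z_0-Z_2\le2n_0F/H$. In this case, return $\hat H=8Fn_0/\bar z$.

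Otherwise $H>n_0/8$, because $Z_0\ge\bar z(1-H/n_0)$ and $Z_2\le\bar zH/n_0$. Use sizes $1,2,4,\dots$ until $\max\mathcal H_n\le2\min\mathcal H_n$, and return $\hat H=\max\mathcal H_n$. Step 1 with $\varepsilon=1/3$ shows that this happens at a size $n\lesssim H^{4/5}$. Q.E.D.

**Proof of Lemma 3.** Write $g_t=g_t^0+\langle\phi_t,\theta\rangle$. Here $g_t^0$ is the goodwill that the same actions would produce at $\theta=0$, and

$$\phi_0=0,\qquad\phi_t=\beta\phi_{t-1}+H^{-1}(\psi_i(a_t))_{i\le K}.$$

Under the split-rate protocol, the last vector is averaged over the mixture. In both cases, $\|\phi_t\|_1\le1$ and $\|\phi_t-\phi_{t-1}\|_2\le2/H$.

**Step 1: A Gaussian experiment.** Drop the conditioning on $\xi$, and define $g_t$ by the linear formula above. In each period, draw two independent $\mathcal N(g_t,\sigma^2)$ signals, where $\sigma^2=c/\log T$. Each signal generates one arrival with probability equal to its value truncated to $[0,1]$. Generate purchases from $\rho$, and feed these data to the policy.

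On $\{\|\xi\|_\infty\le b/1000\}$, we have $g_t\in[0.1,0.58]$. Truncation then changes each arrival probability by at most $T^{-3}$. The complementary event has probability at most $2KT^{-3}$. The simulated history is therefore within $O(T^{-2})$ of $\mathbb P_i$ in total variation. It suffices to compare the laws $\mathbb Q_i$ of the full Gaussian histories.

**Step 2: An exact divergence.** Let $\Gamma=\sum_{t\le\tau}\phi_t\phi_t^\top$ and $\gamma=2\sigma_0^2/\sigma^2\le C/K^2$. The policy's factors in the likelihood do not involve $\theta$. Under prior 0, the posterior is thus Gaussian, with some mean $\hat\theta$ and covariance $\Sigma=\sigma_0^2(I+\gamma\Gamma)^{-1}$. It follows that

$$\log\frac{d\mathbb Q_i}{d\mathbb Q_0}=\log\mathbb E_0\Big[e^{b\theta_i/\sigma_0^2-b^2/(2\sigma_0^2)}\,\Big|\,\text{history}\Big]=\frac{b\hat\theta_i}{\sigma_0^2}-\frac{b^2}{2\sigma_0^2}\Big(1-\frac{\Sigma_{ii}}{\sigma_0^2}\Big).$$

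Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Gamma$. Since $\mathbb E_0\hat\theta=0$,

$$\sum_i\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)=\frac{b^2}{2\sigma_0^2}\,\mathbb E_0\sum_j\frac{\gamma\lambda_j}{1+\gamma\lambda_j}.\tag{B.1}$$

**Step 3: Slow paths have few informative directions.** Let $n=\lceil(HK)^{2/3}\rceil$ and $k=\lfloor\tau/n\rfloor$. Every $\phi_t$ with $t\le\tau$ is within $2n/H$ of the span of $\phi_n,\dots,\phi_{kn}$. The variational characterization of eigenvalues gives $\sum_{j>k}\lambda_j\le4\tau n^2/H^2$. On every path, therefore,

$$\sum_j\frac{\gamma\lambda_j}{1+\gamma\lambda_j}\le\frac\tau n+\frac{4\gamma\tau n^2}{H^2}\le\frac{C\tau}{(HK)^{2/3}}.$$

By (B.1), the average divergence is at most $C\tau\log T/(K^{5/3}H^{2/3})$. Pinsker's and Jensen's inequalities finish the proof. Q.E.D.

## Appendix C: Proof of Theorem 1

We use two lemmas, which are proved after the theorem. Let $\chi=0$ under the split-rate protocol and $\chi=12F/H$ under the single-rate protocol. By assumption, $\chi\le12FT^{-1/3}$.

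**Lemma 4.** *Run a mixture of at most three expenses, with response $\bar g\le\tilde g$, from goodwill $g$. In the $s$th period of the run,*

$$|g_s-\bar g|\le\beta^s|g-\bar g|+\chi.$$

*Over any window, total spending is within $C$ of its nominal value. Over any window after the first $B$ periods, $|\sum_s(g_s-\bar g)|\le C$.*

**Lemma 5.** *Every survivor's mixture can be written as $\sum_{i=1}^{2d}c_ix_i$ with $\sum_ic_i^2\le1$, where the $x_i$ are the mixtures chosen in test (a).*

**Step 1: Accuracy of the sweeps.** By Proposition 1, there is a two-expense plan $\pi^*$ with $w\in\{0,1/T,\dots,1\}$ and $J(\pi^*)\ge J^*-C/T$. Round its expenses up and its price down to level $\ell$, and call the result $\pi^*_\ell$. Monotonicity gives $J(\pi^*_\ell)\ge J^*-C\delta_\ell$. Moreover, $\pi^*_{\ell+1}$ is a child of $\pi^*_\ell$.

We show by induction that $\pi^*_\ell\in\mathcal S_\ell$ and that every $\pi\in\mathcal S_\ell$ satisfies

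$$0\le\bar u(\pi)-u(\pi)\le C\delta_\ell,\qquad J(\pi)\ge J^*-C\delta_\ell.\tag{C.1}$$

This holds at $\ell=0$. Suppose that it holds at $\ell$. Moving mass to a lower expense cannot raise a response. Hence every diluted test mixture has response at most $\tilde g$. Also, $\alpha\ge c$.

Each test estimates the response of its undiluted mixture by

$$g_{\min}+\alpha^{-1}\Big(\frac1{m_\ell\bar N}\sum_tN_t-g_{\min}\Big),$$

where the sum is over measuring periods. By Lemma 4, the bias is at most $C/m_\ell$. The advertising schedule is fixed at the start of the phase. The random errors are therefore independent across tests and sub-Gaussian with variance proxy $C/m_\ell$.

Estimate each survivor's response by combining the tests in (a) with the coefficients of Lemma 5. Since $d\le2^\ell+1$, the error is at most $C\eta_{m_\ell}+C\sqrt d/m_\ell\le C\eta_{m_\ell}$.

Let $w_a$ be the largest mass that a survivor puts on $a$. The difference between the two tests in (b) estimates $w_a(f(a)-f(a^-))$ within $C\eta_{m_\ell}$. A child moves a mass $w'\le w_a$ from each of at most two expenses $a$. Subtracting $w'/w_a$ times each estimated difference from the parent's estimate gives the child's response within $C\eta_{m_\ell}$.

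With high probability, excess stock clears within $C\log T\le B$ periods of the start of each test. A test in (c) then observes the first customer's decision in at least $cm_\ell$ measuring periods. This estimates the relevant values of $\rho$ within $C\eta_{m_\ell}$. Plans with $Q=0$ need no such estimate.

For a large enough constant in $m_\ell$, all these errors are at most $\delta_{\ell+1}$. Substituting the estimates into $J$ gives error at most $C\delta_{\ell+1}$. Take the elimination threshold to be twice this bound plus the rounding loss of $\pi^*_{\ell+1}$. Since all plans have $J\le J^*$, the plan $\pi^*_{\ell+1}$ survives and (C.1) holds at $\ell+1$. The constants do not depend on $\ell$.

**Step 2: Cost of the sweeps.** Index the tests of phase $\ell$ by $j$, in the order in which they are run. There are at most $C/\delta_\ell$ of them. Set $e_j=f(a)-f(a^-)$ for a modified test in (b), $e_j=\rho(p)-\rho(p^+)$ for a modified test in (c), and $e_j=0$ otherwise. Monotonicity gives $\sum_je_j\le F+1$.

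Let $\bar g_j$ be the diluted response in test $j$. By (C.1),

$$0\le\nu_j-\bar g_j\le C\delta_\ell+e_j.$$

For the underlying survivor $\pi$, we have $\nu_j\ge\min\{u(\pi),g_{\max}\}-C\delta_\ell$. Neither dilution nor modification raises spending. The test's steady-state profit is therefore at least $J^*-C(\delta_\ell+e_j)$.

Because the $\nu_j$ are sorted and lie in $[0,1]$,

$$\sum_{j\ge2}|\bar g_j-\bar g_{j-1}|\le1+2\sum_j(C\delta_\ell+e_j)\le C.\tag{C.2}$$

Test $j\ge2$ starts within $\chi+T^{-2}$ of $\bar g_{j-1}$. Since $\chi\le C\delta_\ell$ and $H\chi\le C$, Lemma 4 bounds its total shortfall from $J^*$ per period by

$$C\big[(B+m_\ell)(\delta_\ell+e_j)+H|\bar g_j-\bar g_{j-1}|+\log T\big].$$

For the first test, the middle term is replaced by $H$. These bounds also hold if the horizon ends during the test.

By (C.2), phase $\ell$ has shortfall $\lesssim\hat H+\delta_\ell^{-2}$. The final run has shortfall at most $C(T\delta_L+H+\log T)$. Adding the initialization and applying Proposition 1 gives regret $\lesssim T^{2/3}+H$. In this branch $H\le T^{5/6}$, so (4) follows.

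**Step 3: Cost of commitment.** In the other branch, $H\le\hat H\le\min\{2H,T\}$ and $H\ge T^{5/6}/2$. Hence $cH^{-1/5}\le\varepsilon\le T^{-1/8}$, and

$$n_1\lesssim H^{22/25},\qquad n_2\lesssim H^{4/5},\qquad n_3\lesssim H^{2/5}.$$

In particular, Lemma 2(ii) applies.

Each advertising pause leaves goodwill at least $2n_2F/H$ below the cap. The cap cannot bind in the next $2n_2$ periods, so Lemma 1 gives error at most $C\varepsilon$. The price estimates have the same accuracy. The goodwill estimate has error at most $\eta_{n_3}+Fn_3/H\le C\varepsilon$.

The total experimentation time satisfies

$$\tau\lesssim T^{2/3}+H^{4/5}\varepsilon^{-2/5}+H^{2/3}\varepsilon^{-5/3}+\varepsilon^{-3}.$$

Up to constants, the last three terms are $H^{7/10}T^{3/20}$, $H^{1/4}T^{5/8}$, and $H^{-3/4}T^{9/8}$. The middle one dominates the whole sum when $T^{5/6}/2\le H\le T$. Since $\varepsilon T\le CH^{1/4}T^{5/8}$, Proposition 2(iii) gives (4). Q.E.D.

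**Proof of Lemma 4.** Under the split-rate protocol, the claims follow directly from (1). Under the single-rate protocol, define the deficit of $a$ after period $s$ as $s\,x(a)$ minus its number of uses. The deficits sum to zero. Each exceeds $-1$, because an expense is chosen only when its deficit is positive. Each is therefore below $2$. This gives the spending bound, and it gives $|\sum_s(u_s-\bar g)|\le12F$ over any window.

Iterating (1) expresses $g_s$ as the minimum, over $0\le j\le s$, of

$$\beta^{s-j}g^{(j)}+(1-\beta)\sum_{j<i\le s}\beta^{s-i}u_i,$$

where $g^{(0)}=g$ and $g^{(j)}=g_{\max}$ for $j\ge1$. By summation by parts, replacing every $u_i$ by $\bar g$ changes each expression by at most $\chi$. After this replacement, the minimum is $\bar g+\beta^s(g-\bar g)$. This proves the first claim.

For $s\ge B$, we have $|g_s-\bar g|\le T^{-2}+\chi$, so $g_s<g_{\max}$. Summing the uncapped recursion over a window $B\le s_0<s\le s_1$ gives

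$$\sum_s(g_s-\bar g)=\sum_s(u_s-\bar g)-(H-1)(g_{s_1}-g_{s_0}).$$

Both terms on the right are bounded by a constant. Q.E.D.

**Proof of Lemma 5.** This is the exchange argument for volumetric spanners. Let $x$ be a survivor's mixture, $X=\sum_ix_ix_i^\top$, and $X'=X+xx^\top$. Removing one of the $2d+1$ vectors, say $v$, multiplies $\det X'$ by $1-v^\top X'^{-1}v$. The numbers $v^\top X'^{-1}v$ sum to $d$. By maximality of $\det X$, the one belonging to $x$ is smallest, and hence it is below $1/2$.

The Sherman–Morrison formula now gives $x^\top X^{-1}x\le1$. Take $c_i=x_i^\top X^{-1}x$. Q.E.D.

## Appendix D: Proof of Theorem 2

**Step 1: The term $T^{2/3}$.** We adapt the argument of Kleinberg and Leighton (2003), for $h\in\{0,0.35\}$. Take $g_0=0.58$ and the concave response $f(a)=\min\{0.58,0.1+Ta\}$. Keeping goodwill at the cap then costs less than one in total.

Let $\rho_0(p)=\min\{1,4/p\}$. Divide $(5,8]$ into $K$ equal cells $(q_i,q_{i+1}]$. Let $\rho_i$ equal $4/q_i$ on cell $i$ and $\rho_0$ elsewhere. Prices below 4 are dominated by price 4. At $g=0.58$ and $p\ge4$, stocking two units is best, since the second unit adds at least $16g^2/p-h>0$.

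Under $\rho_i$, a price outside cell $i$ therefore earns at most $8(0.58)-2h$. The best price, $q_{i+1}$, earns at least $c/K$ more. If $T_i$ counts periods with a price in cell $i$, regret is at least $(c/K)(T-\mathbb E_iT_i)-1$.

The divergence between the histories under $\rho_0$ and $\rho_i$ is at most $C\mathbb E_0T_i/K^2$. By Pinsker's inequality, the average of $\mathbb E_iT_i/T$ over $i$ is at most $1/K+C\sqrt{T/K^3}$. Taking $K$ to be a large multiple of $T^{1/3}$ gives regret at least $cT^{2/3}$. This proves the theorem when $H\le T^{2/3}$.

**Step 2: An indifference point.** Now let $T^{2/3}\le H\le c_0T$. Take $z_0=0.04$ and $\rho(p)=\mathbf 1\{p\le v\}$, where $v\in[1,1.001]$ is chosen below. A second unit is unprofitable because $vg^2<h$. At goodwill $g=z+0.1$, the best one-period profit before advertising costs is thus

$$M(z)=\big(v(2g-g^2)-0.35\big)^+=\big(z-(z-0.4)^2+(v-1)(2g-g^2)\big)^+.$$

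This function is nondecreasing and 2-Lipschitz, and it vanishes on $[0,0.08]$.

Call $\sum_t[M(z_t)-a_t]$ the *payoff* of an advertising sequence. The expected profit of any policy is at most its expected payoff. The *base* path and *base* payoff are those at $\theta=0$. A sequence *enters* if its base path reaches $z=0.07$. The following lemma is proved after the theorem.

**Lemma 6.** *For small enough $c_0$ and any $0<\Delta\le0.01H$, there is $v\in[1,1.001]$ with the following properties.*

*(i) Every entering sequence has base payoff at most $-\Delta$.*

*(ii) Some sequence has base payoff at least $-\Delta-CT/H$. On its base path, $M(z_t)>0$ exactly from some period $t_0$ onward. After $t_0$, it holds a constant expense $m\in[0.36,0.44]$ for at least $T/2$ consecutive periods.*

Set

$$\Lambda=\min\{H,H^{1/4}T^{5/8}\},\qquad K=\lceil T/\Lambda\rceil,\qquad\Delta=bT/180,\qquad\tau=\lfloor c\Lambda/\log T\rfloor.$$

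Then $\Lambda/7200\le\Delta\le\Lambda/3600$, and $T/H=o(\Delta)$. For large $T$, we also have $\tau\le\min\{\Delta,H/100\}$. Choose $v$ by Lemma 6.

Since $\Lambda^{8/3}\le H^{2/3}T^{5/3}$, we have $\Lambda\le K^{5/3}H^{2/3}$. Given any policy, Lemma 3 provides an index $i$ with $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/4$. Define

$$\mathcal E=\Big\{\sum_{t\le\tau}a_t\ge\tau/200\Big\}.$$

The perturbation $\xi$ changes goodwill by at most $b/1000$. It therefore changes any payoff by at most $bT/500\le\Delta/2$.

**Step 3: Under prior 0, investing is costly.** An entering sequence has payoff at most $-\Delta/2$. Any other sequence keeps $z_t\le0.08$, so its payoff is $-\sum_ta_t$. All payoffs are thus nonpositive, and on $\mathcal E$ they are at most $-\tau/200$. Since $V^*\ge0$, average regret is at least $(\tau/200)\mathbb P_0(\mathcal E)$.

**Step 4: Under prior $i$, entering is profitable.** Let $\bar a_i$ be the midpoint of cell $i$. Split the constant segment in Lemma 6(ii) into blocks of ten periods. In each full block, spend $\bar a_i$ once and $(10m-\bar a_i)/9\in[0.36,0.48]$ nine times. Total spending is unchanged. By summation by parts, the base path changes by $O(1/H)$.

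Charge $v$, and stock one unit from $t_0$ onward. The one-period profit then has slope between $0.84$ and $2$ in goodwill. There are at least $T/25$ of these uses of $\bar a_i$ before period $T-H$. Through the added bump, each raises $\sum_{t\ge t_0}g_t$ by at least $b(1-\beta^H)\ge b/2$. The bump thus adds at least $bT/60=3\Delta$ to profit. For every instance under prior $i$,

$$V^*\ge-\Delta-CT/H+3\Delta-\Delta/2\ge\Delta.$$

**Step 5: Under prior $i$, waiting is costly.** During the first $\tau$ periods, $z_t\in[0.02,0.08]$, so $M(z_t)=0$. A clairvoyant could copy any initial advertising sequence while holding no stock. By (A.1), the policy's expected total profit given the first $\tau$ periods is therefore at most $V^*+C$. Here each period's profit is counted at its conditional mean.

On $\mathcal E^c$, the inequality $u_t-0.1\le2a_t$ gives

$$z_\tau\le z_0-0.02\tau/H+0.01\tau/H<z_0.$$

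If $z_t$ never returns to $z_0$, total profit is at most $0\le V^*-\Delta$. Otherwise, let $s>\tau$ be the first period with $z_s\ge z_0$. We have $M(z_t)=0$ for all $t\le s$. Summing (1) gives

$$2\sum_{t\le s}a_t\ge\sum_{t\le s}(u_t-0.1)=\sum_{t\le s}z_t+(H-1)(z_s-z_0)\ge0.02\tau.$$

Since $|g_s-g_0|\le F/H$, Proposition 2(i)–(ii) bounds the continuation value at the stopping time $s$ by $V^*+C$. In both cases, the loss is at least $\tau/100-C$.

Average regret under prior $i$ is thus at least $(\tau/100)\mathbb P_i(\mathcal E^c)-C$. Because $\mathbb P_0(\mathcal E)+\mathbb P_i(\mathcal E^c)\ge3/4$, one of the two priors gives regret at least $c\tau$. Together with Step 1, this proves the theorem. Q.E.D.

**Proof of Lemma 6.** Let $S(z)=M(z)-z$. The formula for $M$ shows that $S>0$ only on $[0.36,0.44]$. It also shows that $S\le0$ when $v=1$, and that $S(0.4)=0.00075$ when $v=1.001$.

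Take an entering sequence whose base path has maximum $z^*$. Let $S^*=\max_{[0,z^*]}S\ge0$, attained at $m$. Choose $m=0$ if $S^*=0$. Define $\Theta$ and $\Psi$ on $[0,z^*]$ by $\Theta(z_0)=\Psi(0)=0$ and

$$\Theta'(z)=1+\frac{S^*-S(z)}{0.48-z}\mathbf 1\{z\le m\},\qquad\Psi'(z)=\frac{(M(z)-S^*)^+}{z}.$$

Here $\Theta'=1$ above $m$, and $\Psi'=0$ on $[0,0.08]$. Both derivatives are uniformly Lipschitz, and $0\le\Psi'\le1\le\Theta'$. For $a\in[0,0.48]$, direct substitution gives

$$M(z)-a+\Theta'(z)(a-z)\le S^*,\qquad M(z)-a+\Psi'(z)(a-z)\le S^*.\tag{D.1}$$

The first is an equality if $z\le m$ and $a=0.48$. The second is an equality if $a=0$ and $M(z)\ge S^*$. Both are equalities if $a=z=m$.

On the base path, $z_t-z_{t-1}=(a_t-z_{t-1})/H$. Hence

$$H[\Theta(z_t)-\Theta(z_{t-1})]=\Theta'(z_t)(a_t-z_t)+O(1/H),$$

and likewise for $\Psi$. Sum the first inequality in (D.1) until the path reaches $z^*$, and sum the second thereafter. Since $\Psi(z_T)\ge0$,

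$$\text{base payoff}\le TS^*-H(\Theta-\Psi)(z^*)+CT/H.\tag{D.2}$$

The function $\Theta-\Psi$ is nondecreasing. If $S^*=0$, its value at $0.07$ is $0.03$. The base payoff is then at most $-0.02H$.

If $S^*>0$, then $m\in[0.36,0.44]$, and (D.2) remains valid with $m$ in place of $z^*$. Consider the following campaign:

1. Spend $0.48$ until $z$ reaches $m$, reducing the last expense so as to land exactly on $m$. This takes at most $10H+1$ periods.
2. Spend $m$ until $k$ periods remain, where $k$ is the largest integer with $M(\beta^km)\ge S^*$. Since $\beta^km>0.08$, we have $k\le2H$.
3. Spend nothing in the last $k$ periods.

The relevant inequality in (D.1) is an equality in all but one period. Also, $\Psi(z_T)=O(1/H)$, because $\Psi$ vanishes at $\beta z_T$. The campaign therefore earns $TS^*-H(\Theta-\Psi)(m)+O(T/H)$. Its base payoff is at least that of the original sequence minus $CT/H$. For small $c_0$, it has the form required in (ii).

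Finally, let $W(v)$ be the supremum of base payoffs over entering sequences. It is continuous in $v$, and $W(1)\le-0.02H$. Climbing to $0.4$ and staying there shows that $W(1.001)>0$ for small $c_0$. Choose $v$ with $W(v)=-\Delta$, which gives (i). An entering sequence with base payoff at least $-\Delta-1$ must have $S^*>0$. Its associated campaign gives (ii). Q.E.D.

## Appendix E: Proofs of the Results in Section 6

**Proof of Theorem 3.** Let $\mu=\bar N\sup_pp\rho(p)$ and $\mu_t=\mu(1-\beta^{T-t+1})$. Stocking $\bar N$ is free, and the cap never binds. By (1),

$$\sum_tg_t=g_0\sum_t\beta^t+\sum_t(1-\beta^{T-t+1})u_t.$$

For a policy that always stocks $\bar N$, regret therefore equals the expected pricing loss $\sum_tg_t(\mu-\bar Np_t\rho(p_t))$ plus the expectation of

$$\sum_t\Big[\sup_a(\mu_tf(a)-a)-(\mu_tu_t-a_t)\Big].\tag{E.1}$$

For any policy, the expectation of (E.1) is a lower bound on regret.

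**Step 1: Pricing.** Use a price grid with $K=\lceil T^{1/3}\rceil$ cells. Cycle through the surviving prices, holding each until a period with an arrival and recording the first customer's decision. After cycle $k$, remove prices whose estimated $p\rho(p)$ is more than $2p_{\max}\eta_k$ below the best.

With high probability, the best grid price survives and at least $ct/K-2$ cycles are complete by period $t$. The pricing loss in period $t$ and the error of the current estimate of $\mu$ are then both at most

$$e_t=C\min\{1,\sqrt{K\log T/t}\}.$$

This bound includes the grid error, and $\sum_te_t\lesssim T^{2/3}$. Let $\hat\mu_t$ be the resulting estimate of $\mu_t$.

**Step 2: Advertising.** At the same time, maintain a partition of $[0,a_{\max}]$ into dyadic intervals. Interval $I$ has relative length $\delta_I$, right endpoint $a_I$, and an upper bound $\bar f_I$ on $f$ over $I$. Start with one interval and the bound $F$.

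At the start $s$ of a block, choose $I$ to maximize $\hat\mu_s\bar f_I-\min I$. Hold expense $a_I$ long enough to estimate $f(a_I)$ within $\delta_I$. By Lemma 1, this takes $n(\delta_I)\lesssim\delta_I^{-2}+(H/\delta_I)^{2/3}$ periods. Set $\bar f_I$ to the estimate plus $\delta_I$. If $\delta_I>\varepsilon$, split $I$ into two halves that inherit this bound.

By the choice of $I$, period $t$ of the block contributes at most

$$C\big(\bar f_I-f(a_I)+\delta_I+|\hat\mu_s-\mu_t|\big)$$

to (E.1). We have $|\hat\mu_s-\mu_t|\le e_t+(e_s-e_t)+(\mu_s-\mu_t)$. Both $e_t$ and $\mu_t$ are bounded and nonincreasing. These errors thus sum to at most $\sum_te_t+Cn(\varepsilon/2)$.

On the first visit to an interval $I$ with parent $I'$,

$$\bar f_I-f(a_I)\le4\delta_I+f(a_{I'})-f(a_I).$$

By monotonicity, the right side sums to at most $4+F$ over the intervals of any one length. First visits therefore cost $\lesssim n(\varepsilon/2)$ in total. Only intervals with $\delta_I\le\varepsilon$ are revisited, at cost $C\varepsilon$ per period.

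Regret is thus $\lesssim T^{2/3}+\varepsilon T+\varepsilon^{-2}+(H/\varepsilon)^{2/3}$. Taking $\varepsilon=T^{-1/3}+H^{2/5}T^{-3/5}$ gives the upper bound.

**Step 3: Lower bound.** Step 1 of Appendix D gives $cT^{2/3}$, so assume $T^{2/3}\le H\le T/(2\log T)$. Take $\rho(1)=1/2$ and $\rho(p)=0$ for $p>1$. Then $\mu=1$, and $\mu_t\ge1-1/T$ for $t\le\tau=\lfloor T/2\rfloor$.

Apply Lemma 3 with $K=\lceil C(T\log T)^{3/5}H^{-2/5}\rceil$. Under prior $i$, each unit of advertising mass placed outside cell $i$ in these periods adds at least $b/2$ to (E.1). Averaged over $i$, the expected fraction of mass placed in cell $i$ is at most $1/K+1/4$. Some instance therefore has regret at least $cbT\ge c(HT)^{2/5}(\log T)^{-3/5}$. Q.E.D.

**Proof of Proposition 3.** For part (i), restrict the sweeps to plans with $w=1$, and do not dilute. Interpret a plan's response as $\bar g=\min\{f(a),g_{\max}\}$, and set $\nu=\min\{\bar u,g_{\max}\}$. By Proposition 1, these plans suffice. A constant expense gives $|g_s-\bar g|\le\beta^s|g-\bar g|$, whether or not the cap binds. The conclusions of Lemma 4 thus hold with $\chi=0$, and Appendix C applies for every $H$. The lower bound is Step 1 of Appendix D, which uses a concave response.

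For part (ii), the policy may depend on $H$. Replace $f$ by $\min\{f,g_{\min}+H\bar z\}$, which leaves the single-rate dynamics unchanged. Let $\varepsilon=T^{-1/4}$ and $k=\max\{1,\lfloor H\bar z/(2F)\rfloor\}$.

A round spends nothing for $\lceil2H\log T\rceil$ periods and then spends $a$ for $k$ periods. In the $s$th of those $k$ periods, $z$ is within $T^{-2}$ of $(1-\beta^s)(f(a)-g_{\min})$. Since $k\ge cH$, the average of $1-\beta^s$ over $s\le k$ is at least $c$. Hence $\lceil C\varepsilon^{-2}\log T/k\rceil$ rounds estimate $f(a)$ within $\varepsilon$. They take $\lesssim H+\varepsilon^{-2}$ periods.

Do this for each grid expense, and estimate $\rho$ as in $\boldsymbol\Pi^{\mathsf{CA}}$. Finish with one more advertising pause, after which goodwill is known within $T^{-2}$. The total time is $\lesssim H/\varepsilon+\varepsilon^{-3}\lesssim T^{3/4}$. Proposition 2(iii) completes the proof. Q.E.D.
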